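\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Statistical Theory of Continual Logistic Regression with Subquadratic Memory: Forgetting Is Covariate Shift Times Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a learner with limited memory can approach the optimum of joint training when tasks arrive in an arbitrary order. Consider logistic regression in dimension $p$ with $N\ge p$ observations, bounded task parameters, and well-conditioned covariates with bounded fourth moments. We prove that the minimax squared error with $B$ bits of memory has order $p/N+\zeta^2\tau^2$ whenever $Cp\log N\le B\le cp^2$. Here $\tau$ is the diameter of the task parameters, and $\zeta$ measures the change in the covariate distribution through the Hessian. Forgetting is therefore the product of concept drift and covariate shift, and it vanishes when either factor does. For small $\zeta$, the bound is attained by a thresholded recursive gradient method that stores two vectors and also applies to general smooth strongly convex losses. Among smooth log-concave binary links, only the logit permits the rate $p/N$ under arbitrary drift with nearly linear memory. For probit regression with a fixed Gaussian design and $N$ a power of $p$, that rate requires $\Omega(\sqrt{Np})$ bits. Finally, when the expected Hessian is common to all $K$ batches, the optima are interior and $p^2=o(K)$, we obtain asymptotic normality under arbitrary drift and additional moment conditions.
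\end{abstract}

\section{Introduction}

A continual learner receives tasks one after another and is asked for a single model that serves all of them. The natural benchmark is joint training, which minimizes the average loss over every task seen. Once the old data are discarded, the learner tends to move toward the recent tasks and away from this benchmark. This is known as catastrophic forgetting. The two usual remedies are to store old examples for replay and to store a quadratic approximation of the old losses.

\citet{lu2025} gave a statistical formulation of the problem. Each batch has its own regression parameter, modelled as a random effect, and the dimension $p$ may diverge. Their multi-stage Newton iteration accumulates gradients and Hessian matrices. They state a convergence rate $\sqrt{p/K}$ and a normal limit for $K$ batches whose parameters are drawn from one distribution. In that model the first batches already locate the final optimum. The situation that motivates continual learning is harder. One task may occupy a long stretch of the stream and be followed by a different one, so that the joint optimum keeps moving. This is the design of their second simulation setting and of their real-data experiments, and it lies outside their theory.

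A small example shows the difficulty. Let $\sigma(t)=1/(1+e^{-t})$. Take two equally long, infinitely sampled tasks from the intercept-only logistic model, with parameters $0$ and $\theta_2>0$. Joint training solves
\[
\{\sigma(\theta)-1/2\}+\sigma(\theta)=\sigma(\theta_2).
\]
A learner that replaces the first loss by its quadratic expansion at its optimum solves the same equation with $\theta/4$ in place of the term in braces. The resulting bias does not shrink with more data. However, the missing term can be recovered from the \emph{second} task, because the difference of two logistic gradients does not involve the labels. Current inputs can thus supply the curvature of past tasks, provided that the inputs have not changed much.

We determine how far this observation can be taken. The main contributions are as follows.
\begin{itemize}
\item \textbf{An error bound for arbitrary task order.} For smooth strongly convex losses with gradient noise of level $s$, a recursion that stores two vectors has squared error $O(s/k+\zeta^2\tau^2)$ after every batch $k$ (Theorem~\ref{t:upper}). Here $\tau$ bounds the drift of the gradients, and $\zeta$, which must be below a constant, bounds the change in the Hessians. The method does not need $\tau$, $\zeta$, the horizon or the task boundaries.

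\item \textbf{The minimax cost of forgetting.} For logistic regression with bounded parameters and well-conditioned covariates, the minimax risk has order $p/N+\zeta^2\tau^2$ throughout the range $Cp\log N\le B\le cp^2$ (Theorem~\ref{t:minimax}). Within this range, replay, distillation and Hessian sketches cannot improve the rate.

\item \textbf{A characterization of the logit link.} Under a fixed Gaussian design, arbitrary drift can be handled with nearly linear memory if and only if the link is the logit, among smooth log-concave binary links (Theorem~\ref{t:link}). For the probit link, no fixed polynomial amount of memory gives the rate $p/N$ for all stream lengths.

\item \textbf{Inference under drift.} If $\zeta=0$, the optima are interior and further moment conditions hold, the estimator is asymptotically normal around the moving joint optimum when $p^2=o(K)$ (Theorem~\ref{t:clt}). No Hessian is stored or inverted.
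\end{itemize}

\section{Related Work}

Regularization methods such as elastic weight consolidation \citep{kirkpatrick2017} can be read as Taylor approximations of past losses \citep{yin2020}. Their statistical theory is best developed for linear regression \citep{zhao2024}, where the quadratic approximation is exact. Renewable estimation \citep{luo2020} treats generalized linear models with one common parameter, and \citet{lu2025} allow random parameters. Stochastic optimization under drift \citep{cutler2023} tracks the optimum of the \emph{current} task, which is a different target from ours.

Several ingredients of our algorithm are known. The labels enter the logistic loss only through a linear statistic \citep{patrini2016}. \citet{khan2021} use this fact to rebuild past gradients of generalized linear models from an old model and stored past inputs, and \citet{lihoiem2018} distil an old model on current inputs. Without its threshold and constraint, our recursion is, up to indexing, the ROOT-SGD method of \citet{li2020}, a relative of STORM \citep{cutkosky2019}. They prove sharp rates and a normal limit for identically distributed data. Similarity of Hessians is a standard condition in distributed optimization \citep{shamir2014}, and we handle the constraint by the normal map of \citet{robinson1992}. What we add to the upper bound is the analysis for arbitrarily ordered tasks and the threshold that yields the product $\zeta\tau$.

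On the negative side, \citet{knoblauch2020} and \citet{chen2022} show that continual learning can require large memory. Quadratic memory barriers for linear prediction appear in \citet{dagan2019} and, for updates that protect past tasks, in \citet{xu2026}. Our lower bound of order $\zeta^2\tau^2$ is a quantitative barrier of this kind, and it uses the standard indexing argument of one-way communication. Lower bounds for summaries of the logistic loss \citep{munteanu2018,dexter2024,alvarez2026} rely on adversarially chosen covariates. Our results show that this reliance is essential at the statistical accuracy $p/N$, and that other links are hard even when the covariate law is fixed and known. To our knowledge, neither the product law nor the characterization of the link has appeared before.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|V\|_2=(\E\|V\|^2)^{1/2}$ for a random vector $V$. The closed ball with centre $v$ and radius $r$ is $\mathbb B(v,r)$. The parameter set is $\Theta=\mathbb B(0,R)\subset\R^p$, and $\Pi$ is the projection onto it. We put $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The letter $Z$ denotes a standard normal variable. Positive constants $c,C$ may change from line to line. They never depend on the dimension, the length of the stream, the memory, $s$, $\tau$ or $\zeta$.

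\subsection{Problem Setup}

Batch $k$ consists of observations $\{X_{(k,i)},Y_{(k,i)}\}_{i=1}^{n_k}$ and has loss
\[
L_k(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}l(X_{(k,i)},Y_{(k,i)},\theta).
\]
Let $\E_{k-1}$ denote expectation given everything before batch $k$. Define
\[
F_k(\theta)=\E_{k-1}L_k(\theta),\qquad \bar F_k=\frac1k\sum_{j=1}^kF_j,\qquad
\theta_k^*=\operatorname*{argmin}_{\theta\in\Theta}\bar F_k(\theta).
\]
The target after $k$ batches is the joint optimum $\theta_k^*$. The losses are twice continuously differentiable, and derivatives may be taken inside the expectations.

Tasks may arrive in any order, last for any number of batches, and depend on the past. Independent and identically distributed random effects are the special case in which the draw of the task is part of the batch, so that all $F_k$ coincide.

In the minimax results each batch is a single observation, and $N$ denotes their number. A \emph{$B$-bit learner} keeps a state in $\{0,1\}^B$. It computes each new state from the previous state, the time index and the new observation, and it computes its estimate from the last state. Computation is unrestricted, and a random seed independent of the data is available at no cost. The \emph{minimax risk} over a class of streams is the infimum, over $B$-bit learners, of the supremum of $\E\|\hat\theta-\theta_N^*\|^2$.

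\section{Thresholded Gradient Transport Algorithm}

All proofs are given in the Appendix.

\subsection{Assumptions}

The following conditions are to hold almost surely, for all batches and all $\theta,\theta'\in\Theta$. Write $\varepsilon_k=\nabla L_k-\nabla F_k$.

\begin{assumption}[Bounded eigenvalues]\label{a:eig}
There are constants $0<\mu\le\nu$ such that $\mu I\preceq\nabla^2F_k(\theta)\preceq\nu I$ and $\|\nabla F_k(\theta)\|\le\nu$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{a:noise}
For some $s\ge1$,
\[
\E_{k-1}\|\varepsilon_k(\theta)\|^2\le s,\qquad
\E_{k-1}\|\varepsilon_k(\theta)-\varepsilon_k(\theta')\|^2\le s\|\theta-\theta'\|^2 .
\]
\end{assumption}

\begin{assumption}[Drift and shift]\label{a:drift}
For $k\ge2$ and all $j$,
\[
\|\nabla F_k(\theta^*_{k-1})-\nabla\bar F_{k-1}(\theta^*_{k-1})\|\le\tau,\qquad
\|\nabla^2F_k(\theta)-\nabla^2F_j(\theta)\|\le\zeta .
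\]
\end{assumption}

Assumptions~\ref{a:eig} and \ref{a:noise} are of the type used by \citet{li2020}, and $s$ is typically of order $p$. The first inequality of Assumption~\ref{a:drift} always holds with $\tau=2\nu$, so we may take $\tau\le2\nu$. It places no limit on the number or the speed of the changes.

In a generalized linear model with canonical link, $l(x,y,\theta)=\chi(x^\top\theta)-yx^\top\theta$. Then $\nabla^2F_k$ depends only on the law of the covariates, so $\zeta$ measures covariate shift alone.

\subsection{The Algorithm and Its Convergence Rate}

The algorithm keeps an unconstrained iterate $\phi_k$ and a vector $S_k$. The latter estimates the sum of all past gradients, evaluated at the \emph{current} iterate. With $\lambda=\nu^2/\mu$, let
\[
g_k(\phi)=\nabla L_k(\Pi\phi)+\lambda(\phi-\Pi\phi).
\]
On $\Theta$ this is simply the gradient of the batch loss.

\begin{algorithm}[ht]
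\caption{Thresholded Gradient Transport (TGT)}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} noise level $s$; threshold switch $\varrho\in\{0,1\}$; constants $c_0,\Lambda$.
\STATE Set $\eta=c_0/s$, $k_0=\lceil\Lambda s\rceil$, $\rho_k=\varrho\sqrt{sk}$, and $\phi_0=S_0=0$.
\FOR{$k=1,2,\dots$}
\STATE $U_{k-1}=(1-\rho_{k-1}/\|S_{k-1}\|)_+\,S_{k-1}$, with $U_{k-1}=0$ if $S_{k-1}=0$.
\STATE $u_k=0$ if $k\le k_0$, and $u_k=-\eta U_{k-1}$ otherwise.
\STATE $\phi_k=\phi_{k-1}+u_k/k$.
\STATE $S_k=S_{k-1}+g_k(\phi_{k-1})+k\{g_k(\phi_k)-g_k(\phi_{k-1})\}$.
\STATE Report $\hat\theta_k=\Pi\phi_k$ and discard the batch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The last term in the update of $S_k$ carries all past gradients from $\phi_{k-1}$ to $\phi_k$, using the curvature of the new batch. This creates a bias of at most $\zeta\|u_k\|$. When $\varrho=1$, the iterate stays fixed until the accumulated gradient exceeds its noise level. The threshold therefore limits the movement caused by noise, and with it the bias.

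\begin{theorem}\label{t:upper}
There are positive constants $c_0,\Lambda,\zeta_0$, depending only on $\mu$ and $\nu$, with the following property. Suppose that Assumptions~\ref{a:eig}--\ref{a:drift} hold, and that either $\varrho=1$ and $\zeta\le\zeta_0$, or $\varrho=0$ and $\zeta=0$. Then, for every $k\ge1$,
\[
\E\|\hat\theta_k-\theta_k^*\|^2\le C\Big(\frac sk+\zeta^2\tau^2\Big),
\]
where $C$ depends only on $\mu,\nu$ and $R$.
\end{theorem}

\begin{remark}
Consider a canonical generalized linear model that satisfies Assumptions~\ref{a:eig} and \ref{a:noise} with $s=O(p)$. If the covariate law does not change, the error is $O(p/k)$ at all times, whatever the labels do. They may follow misspecified models, switch abruptly, or be chosen in response to the learner. The cost is two gradient evaluations per batch and two stored vectors. For independent and identically distributed tasks we have $\zeta=\tau=0$, and the same bound holds for any loss satisfying these assumptions.
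\end{remark}

\subsection{Minimax Optimality}

Fix a constant $\kappa\ge10$, let $R=2$, and use the logistic loss. Let $\mathcal P_N(\zeta,\tau)$ be the class of streams of independent observations $(X_k,Y_k)$, $k\in[N]$, with the following properties.
\begin{enumerate}
\item[(a)] $P(Y_k=1\mid X_k)=\sigma(X_k^\top\theta_k)$, where $\|\theta_k\|\le1$ and $\|\theta_j-\theta_k\|\le\tau$.
\item[(b)] $\E(v^\top X_k)^2\ge1/\kappa$ and $\E(v^\top X_k)^4\le\kappa$ for all unit vectors $v$.
\item[(c)] The matrices $H_k(\theta)=\E\,\sigma'(X_k^\top\theta)X_kX_k^\top$ satisfy $\|H_j(\theta)-H_k(\theta)\|\le\zeta$ on $\Theta$.
\end{enumerate}
Denote the minimax risk over this class by $\mathcal R(N,B,\zeta,\tau)$.

\begin{theorem}\label{t:minimax}
There are constants $c,C$, depending only on $\kappa$, such that for $N\ge p\ge2$, all $\zeta,\tau\in[0,1]$, and $Cp\log N\le B\le cp^2$,
\[
c\Big(\frac pN+\zeta^2\tau^2\Big)\le\mathcal R(N,B,\zeta,\tau)\le C\Big(\frac pN+\zeta^2\tau^2\Big).
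\]
The upper bound needs only $B\ge Cp\log N$, and the lower bound needs only $1\le B\le cp^2$.
\end{theorem}

\begin{remark}
The first term is the error of estimation with unlimited memory, and the second is the cost of forgetting. A learner with subquadratic memory can keep the rate $p/N$ if and only if $\zeta\tau=O(\sqrt{p/N})$. Moreover, increasing the memory from $Cp\log N$ to $cp^2$ bits changes the risk by at most a constant factor. The upper bound is attained by a rounded version of Algorithm~\ref{alg} when $\zeta\le\zeta_0$, and by projected stochastic gradient descent when $\zeta>\zeta_0$.
\end{remark}

\subsection{The Role of the Link Function}

We now fix the covariate law and vary the link. Let $X_k=(1,\tilde X_k^\top)^\top$ with $\tilde X_k\sim\mathbf N(0,I_{p-1})$. Let the observations be independent with $P(Y_k=1\mid X_k)=h(X_k^\top\theta_k)$, where $\theta_1,\dots,\theta_N\in\Theta$ are arbitrary. The loss is the negative log-likelihood,
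\[
l(x,y,\theta)=\chi(x^\top\theta)-y\,\Gamma(x^\top\theta),\qquad \chi=-\log(1-h),\qquad \Gamma=\log\frac h{1-h}.
\]
Denote the minimax risk over these streams by $\mathcal R_h(N,B)$.

\begin{assumption}[Smooth log-concave link]\label{a:link}
The function $h$ maps $\R$ into $(0,1)$. Both $\log h$ and $\log(1-h)$ are infinitely differentiable, their second derivatives are strictly negative, and each of their derivatives grows at most exponentially.
\end{assumption}

The logit, probit and complementary log-log links satisfy this assumption. The function $\Gamma$ is affine exactly when $h$ is the logistic function composed with an affine map.

\begin{theorem}\label{t:link}
Suppose that Assumption~\ref{a:link} holds.
\begin{enumerate}
\item[(i)] If $\Gamma$ is affine, then $\mathcal R_h(N,B)\le Cp/N$ for $N\ge p\ge2$ and $B\ge Cp\log N$. Here $C$ depends only on $h$ and $R$.
\item[(ii)] Let $d\ge1$, and suppose that $\Gamma^{(d+1)}$ is not identically zero. There are constants $R,c,C$, depending only on $h$ and $d$, such that
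\[
\mathcal R_h(N,B)\ge c\,\frac{p^2}{B^2}\qquad\text{whenever } p\le B\le cp^{d+1}\text{ and }N\ge CB/p .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Every link other than the logit is covered by part (ii) with $d=1$. For such a link, $O(p)$ bits leave a constant error on arbitrarily long streams, and $p\,\mathrm{polylog}(N)$ bits cannot give the rate $p/N$ even for $N=p^2$.

For the probit link, $\Gamma(t)\sim\operatorname{sign}(t)\,t^2/2$ as $|t|\to\infty$. Hence $\Gamma$ is not a polynomial, and part (ii) holds for every $d$. Fix $a>1$, let $N=\lfloor p^a\rfloor$, and apply part (ii) with $d\ge a$. As $p\to\infty$, the rate $p/N$ then requires $B=\Omega(\sqrt{Np})$. In particular, a stored Hessian matrix does not suffice when $a>3$. Logit and probit models often give similar fits, but their memory requirements under drift are very different.
\end{remark}

\subsection{Asymptotic Normality}

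In this subsection the dimension and the laws of the batches may depend on the number $K$ of batches. The constants $\mu,\nu,R$ and those below are fixed.

\begin{assumption}[Regularity for inference]\label{a:clt}
The batches are independent, and $\mathbb B(\theta_k^*,\delta_0)\subset\Theta$ for all $k$ and some $\delta_0>0$. There is a constant $\nu_1$ such that, for unit vectors $v,w$ and $\theta,\theta'\in\Theta$,
\begin{gather*}
\E|v^\top\nabla L_k(\theta)|^3\le\nu_1,\qquad \E|v^\top\nabla^2L_k(\theta)w|^3\le\nu_1,\\
\E|v^\top\{\nabla^2L_k(\theta)-\nabla^2L_k(\theta')\}w|^2\le\nu_1\|\theta-\theta'\|^2 .
\end{gather*}
\end{assumption}

Summing over coordinates shows that Assumption~\ref{a:noise} then holds for every $s\ge Cp$. Let $\tilde\theta_k$ be the deterministic output of Algorithm~\ref{alg} when it is run on $F_k$ in place of $L_k$. Define
\[
\Sigma_K=\nabla^2\bar F_K(\theta_K^*),\qquad
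V_K=\frac1K\sum_{k=1}^K\operatorname{Var}\big\{k\nabla L_k(\tilde\theta_k)-(k-1)\nabla L_k(\tilde\theta_{k-1})\big\}.
\]

\begin{theorem}\label{t:clt}
Suppose that Assumptions~\ref{a:eig}, \ref{a:drift} and \ref{a:clt} hold with $\zeta=0$, and that $p^2/K\to0$. Run Algorithm~\ref{alg} with $\varrho=0$ and $s=(p^2K)^{1/4}$. Let $v$ be a unit vector for which $\omega_K^2=v^\top\Sigma_K^{-1}V_K\Sigma_K^{-1}v$ is bounded away from zero. Then
\[
\frac{\sqrt K\,v^\top(\hat\theta_K-\theta_K^*)}{\omega_K}\stackrel d\to\mathbf N(0,1).
\]
If also $\tau\to0$, then $V_K$ may be replaced by $K^{-1}\sum_k\operatorname{Var}\{\nabla L_k(\theta_K^*)\}$, which gives the sandwich variance of joint training.
\end{theorem}

\begin{remark}
Independent and identically distributed random effects have $\tau=0$. In that case the theorem gives the usual sandwich limit, as \citet{lu2025} state for their Newton iteration. For an arbitrary fixed task sequence, $\omega_K$ stays bounded and need not be estimated. Suppose that each batch splits into a fixed number $r\ge2$ of independent, identically distributed parts satisfying the assumptions. Running one copy of the algorithm on each part gives $r$ independent, identically distributed, asymptotically normal estimates. Their Student $t_{r-1}$ interval for $v^\top\theta_K^*$ has asymptotically exact coverage.
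\end{remark}

\section{Conclusion}

For continual logistic regression with subquadratic memory, the minimax cost of forgetting is the product of covariate shift and concept drift. Changes in the regression parameter alone cost only a constant factor, and two stored vectors suffice to handle them. Among smooth log-concave binary links, this property is special to the logit.

Several questions remain open. Theorem~\ref{t:minimax} does not describe the risk beyond $cp^2$ bits, where Hessian matrices can be stored. We have not shown that the bound $p^2/B^2$ in Theorem~\ref{t:link} is attained. Finally, our constants depend on the condition number $\nu/\mu$, and we have not optimized this dependence.

\appendix

\section{Proof of Theorem~\ref{t:upper}}\label{s:upper}

Put $\mu_0=\mu/4$, $\nu_0=\nu+\lambda$ and $c_0=\mu_0/\{24(1+\nu_0^2)\}$. The constants $\Lambda\ge1$ and $\zeta_0\le1$ are chosen at the end. Until then $C$ depends only on $\mu,\nu$, while $C_\Lambda$ may also depend on $\Lambda$.

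For later use we allow two modifications of the algorithm. First, the step may be $u_k=-\eta_kU_{k-1}$, where $\eta_k\in[\eta,2\eta]$ is determined before batch $k$. Second, an extra noise may be added to $S_k$. Given the past and batch $k$, it must have mean zero and second moment at most $s$.

\paragraph{Step 1: the mean maps.}
Let $G_k(\phi)=\nabla F_k(\Pi\phi)+\lambda(\phi-\Pi\phi)$ and $\bar G_k=k^{-1}\sum_{j\le k}G_j$. These maps are $\nu_0$-Lipschitz, and $G_k-\bar G_k$ is $\zeta$-Lipschitz. Given $\phi,\phi'$, put $a=\Pi\phi-\Pi\phi'$ and $b=\phi-\phi'-a$. Projections onto convex sets satisfy $\ip ab\ge0$. Therefore
\begin{align}
\ip{G_k(\phi)-G_k(\phi')}{\phi-\phi'}&\ge\mu\|a\|^2-\nu\|a\|\|b\|+\lambda\|b\|^2\notag\\
&\ge\frac\mu2(\|a\|^2+\|b\|^2)\ge\mu_0\|\phi-\phi'\|^2.\label{e:mono}
\end{align}
The same inequality holds for $\bar G_k$.

Let $\phi_k^*=\theta_k^*-\nabla\bar F_k(\theta_k^*)/\lambda$. The optimality condition for $\theta_k^*$ gives $\Pi\phi_k^*=\theta_k^*$, and hence $\bar G_k(\phi_k^*)=0$. It follows that
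\begin{equation}\label{e:err}
\|\hat\theta_k-\theta_k^*\|\le\|\phi_k-\phi_k^*\|\le\|\bar G_k(\phi_k)\|/\mu_0 .
\end{equation}
Also $G_k(\phi_{k-1}^*)=\nabla F_k(\theta_{k-1}^*)-\nabla\bar F_{k-1}(\theta_{k-1}^*)$, which has norm at most $\tau$.

\paragraph{Step 2: the transport identity.}
Write
\[
S_k=S_{k-1}+A_k+Q_k+\xi_k,\qquad A_k=k\{G_k(\phi_k)-G_k(\phi_{k-1})\},\qquad Q_k=G_k(\phi_{k-1}).
\]
The vectors $u_k,A_k,Q_k$ are determined before batch $k$, and $\E_{k-1}\xi_k=0$. By Assumption~\ref{a:noise} and Step 1,
\begin{gather}
\E_{k-1}\|\xi_k\|^2\le3s(1+\|u_k\|^2),\label{e:xi}\\
\|A_k\|\le\nu_0\|u_k\|,\qquad \ip{A_k}{u_k}\ge\mu_0\|u_k\|^2,\label{e:A}\\
\|Q_k\|\le\tau+\nu_0\|\phi_{k-1}-\phi_{k-1}^*\|\qquad(k\ge2).\label{e:Q}
\end{gather}
By induction, all these vectors have finite second moments. We also have
\[
k\bar G_k(\phi_k)-(k-1)\bar G_{k-1}(\phi_{k-1})=Q_k+k\{\bar G_k(\phi_k)-\bar G_k(\phi_{k-1})\}.
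\]
Subtract this from $S_k-S_{k-1}$, sum over time, and use that $G_j-\bar G_j$ is $\zeta$-Lipschitz. This gives
\begin{equation}\label{e:id}
\Big\|S_k-k\bar G_k(\phi_k)-\sum_{j\le k}\xi_j\Big\|\le\zeta P_k,\qquad P_k=\sum_{j\le k}\|u_j\|.
\end{equation}

Fix $K\ge k_0$, and define
\[
e_k=\|\phi_k-\phi_k^*\|_2,\qquad r_k=\sqrt{s/k}+\zeta\tau,\qquad M=\max_{k_0\le k\le K}e_k/r_k .
\]
For $k\ge k_0$ we have $r_k\le\delta:=\Lambda^{-1/2}+2\nu\zeta_0$. We shall bound $M$ independently of $K$.

\paragraph{Step 3: the size of a step.}
Suppose that $\eta'\in[\eta,2\eta]$ and that vectors $U,A$ satisfy $\|A\|\le\nu_0\eta'\|U\|$ and $\ip AU\le-\mu_0\eta'\|U\|^2$. The choice of $c_0$ gives $\|U+A\|^2\le(1-7\mu_0\eta'/4)\|U\|^2$. Young's inequality with parameter $\mu_0\eta'/2$ then gives, for every vector $Q$,
\begin{equation}\label{e:contr}
\|U+A+Q\|^2\le\Big(1-\frac54\mu_0\eta'\Big)\|U\|^2+\frac{3\|Q\|^2}{\mu_0\eta}.
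\end{equation}

Now $\|U_k\|$ is the distance from $S_k$ to $\mathbb B(0,\rho_k)$, and this ball contains $S_{k-1}-U_{k-1}$. Hence $\|U_k\|\le\|U_{k-1}+A_k+Q_k+\xi_k\|$. For $k>k_0$, apply \eqref{e:xi}, \eqref{e:A} and \eqref{e:contr}, and note that $3s\eta_k^2\le\mu_0\eta_k/4$. With $a_k=\eta\|U_k\|_2$ we obtain
\begin{equation}\label{e:a}
a_k^2\le(1-\mu_0\eta)a_{k-1}^2+\mu_0\eta\Big(\frac{3\|Q_k\|_2^2}{\mu_0^2}+\frac{3c_0}{\mu_0}\Big).
\end{equation}

Up to time $k_0$ the iterate is $0$. Thus $\|S_k\|_2\le k\nu+\sqrt{3sk}\le C_\Lambda s$ for $k\le k_0$, and in particular $a_{k_0}\le C_\Lambda$. By \eqref{e:Q} and \eqref{e:a},
\[
a_k\le\bar a:=C_\Lambda+CM\delta\qquad(k_0\le k\le K),
\]
where we take $C_\Lambda\ge1$. Consequently $\|u_k\|_2\le2\bar a$ for $k\le K$. Since $s\le k_0$ and the $\xi_j$ are orthogonal in mean square,
\begin{equation}\label{e:S}
\|S_k\|_2+\Big\|\sum_{j\le k}\xi_j\Big\|_2\le C\bar a\sqrt{sk}\qquad(k_0\le k\le K).
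\end{equation}

\paragraph{Step 4: the total movement.}
This step is needed only when $\zeta>0$, so let $\varrho=1$. Put $\psi_k=(sk+\|S_k\|^2)^{1/2}$. For $k>k_0$, the vector $u_k$ is a nonpositive multiple of $S_{k-1}$, and $\|u_k\|\le2\eta\|S_{k-1}\|$. Hence \eqref{e:A} gives $\ip{A_k}{S_{k-1}}\le-\mu_0\|u_k\|\|S_{k-1}\|$. Using \eqref{e:xi} and $2\eta(\nu_0^2+3s)\le\mu_0$, we find
\[
\E_{k-1}\big\{sk+\|S_{k-1}+A_k+\xi_k\|^2\big\}\le\psi_{k-1}^2+4s-\mu_0\|u_k\|\|S_{k-1}\|.
\]
The map $S\mapsto(sk+\|S\|^2)^{1/2}$ is $1$-Lipschitz, so including $Q_k$ changes it by at most $\|Q_k\|$. If $u_k\ne0$, then $\|S_{k-1}\|>\rho_{k-1}$, and so $\|S_{k-1}\|\ge\psi_{k-1}/\sqrt2$. Jensen's inequality and the bound $\sqrt{x^2+t}\le x+t/(2x)$ now give
\[
\E_{k-1}\psi_k\le\psi_{k-1}+\|Q_k\|+2\sqrt{\frac s{k-1}}-\frac{\mu_0}3\|u_k\|.
\]
Summing, and discarding $\psi_k\ge0$, yields
\[
\frac{\mu_0}3P_k\le\psi_{k_0}+4\sqrt{sk}+\sum_{j=k_0+1}^k\|Q_j\|+\sum_{j=k_0+1}^k(\psi_j-\E_{j-1}\psi_j).
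\]
By the Lipschitz property, the conditional variance of $\psi_j$ is at most $\E_{j-1}\|\xi_j\|^2$. The last sum is therefore a martingale whose norm $\|\cdot\|_2$ is at most $C\bar a\sqrt{sk}$. Moreover, $\|\psi_{k_0}\|_2\le C_\Lambda s$ and $\sum_{j\le k}r_j\le2kr_k$. Enlarging $C_\Lambda$ if necessary and using \eqref{e:Q}, we obtain
\begin{equation}\label{e:P}
\|P_k\|_2\le C\big(\bar a\sqrt{sk}+k\tau+Mkr_k\big)\qquad(k_0\le k\le K).
\end{equation}

\paragraph{Step 5: conclusion.}
Combining \eqref{e:err}, \eqref{e:id}, \eqref{e:S} and \eqref{e:P} gives
\[
e_k\le C\big(\bar a\sqrt{s/k}+\zeta\tau+\zeta Mr_k\big)\le\big\{C_\Lambda+C(\delta+\zeta_0)M\big\}r_k .
\]
Choose $\Lambda$ large and $\zeta_0$ small so that $C(\delta+\zeta_0)\le1/2$. Then $M\le2C_\Lambda$ for every $K$, which proves the theorem for $k\ge k_0$. For $k<k_0$, the error is at most $R$ and $s/k\ge1/\Lambda$, so the bound holds there too. \qed

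\medskip
With $\Lambda$ now fixed, the proof has also shown that
\begin{equation}\label{e:by}
e_k\le Cr_k\quad(k\ge k_0),\qquad \|u_k\|_2\le C,\qquad \|S_k\|_2\le\rho_k+Cs .
\end{equation}

\section{Proof of Theorem~\ref{t:minimax}}

\subsection{Upper Bound}

\begin{lemma}[Finite precision]\label{l:bits}
Suppose that Assumptions~\ref{a:eig}--\ref{a:drift} hold with $\zeta\le\zeta_0$ and an integer $s$ satisfying $p\le s\le C_1p$. If $N\ge p\ge2$, some learner with $Cp\log N$ bits has risk at most $C(p/N+\zeta^2\tau^2)$. Here $C$ depends only on $\mu,\nu,R,C_1$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg} with $\varrho=1$. After each update, round every coordinate of $S_k$ to an adjacent integer, at random and without bias. The added noise has second moment at most $p/4\le s$. When $U_{k-1}\ne0$, choose $\eta_k\in[\eta,2\eta)$ so that
\[
\eta_k(1-\rho_{k-1}/\|S_{k-1}\|)/k
\]
is an integer power of two. Appendix~\ref{s:upper} allows both modifications.

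If some coordinate of $S_k$ exceeds $N^3$ in absolute value, stop and output $0$. By \eqref{e:by}, $\E\|S_k\|^2\le CN^2$ for $k\le N$. Stopping therefore has probability at most $CN^{-3}$, and it adds at most $CN^{-3}$ to the risk.

Before stopping, $\|S_{k-1}\|^2\le N^7$. If $U_{k-1}\ne0$, then $\|S_{k-1}\|^2-\rho_{k-1}^2$ is a positive integer, so $1-\rho_{k-1}/\|S_{k-1}\|\ge1/(2N^7)$. The displayed power of two thus lies in $[N^{-C},1]$. Every coordinate of $\phi_k$ is therefore a dyadic rational with denominator at most $N^C$ and absolute value at most $N^4$. The pair $(\phi_k,S_k)$ is stored exactly in $Cp\log N$ bits.
\end{proof}

We next verify the assumptions for $\mathcal P_N(\zeta,\tau)$. For a unit vector $v$ and $\theta\in\Theta$, the Cauchy--Schwarz and Markov inequalities give
\[
\E\big[(v^\top X_k)^2\,1\{|X_k^\top\theta|>3\kappa\}\big]\le\frac{4\kappa}{9\kappa^2}\le\frac1{2\kappa}.
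\]
Hence Assumption~\ref{a:eig} holds with $\mu=\sigma'(3\kappa)/(2\kappa)$ and $\nu=\sqrt\kappa$. We also have $\E\|X_k\|^2\le\kappa p$ and $\E(v^\top X_k)^2\|X_k\|^2\le\kappa p$. So Assumption~\ref{a:noise} holds with $s=\lceil\kappa\rceil p$.

Since $\nabla F_k(\theta_k)=0$, we have $\|\nabla F_k(\theta_1)\|\le\nu\tau$ for every $k$. Strong convexity then gives $\|\theta_j^*-\theta_1\|\le\nu\tau/\mu$. Hence $\|\nabla F_k(\theta_j^*)\|\le C\tau$ for all $j,k$, and Assumption~\ref{a:drift} holds with $C\tau$ in place of $\tau$. Lemma~\ref{l:bits} proves the upper bound for $\zeta\le\zeta_0$.

For $\zeta>\zeta_0$ it suffices to attain the risk $C(p/N+\tau^2)$. Use projected stochastic gradient descent with step size $2/\{\mu(k+1)\}$, and round each coordinate toward zero to a multiple of $N^{-3}$. On $\Theta$,
\[
\ip{\nabla F_k(\theta)}{\theta-\theta_1}\ge\frac\mu2\|\theta-\theta_1\|^2-C\tau^2,\qquad \E\|\nabla L_k(\theta)\|^2\le Cp .
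\]
The mean squared distance $b_k$ of the $k$th iterate from $\theta_1$ therefore satisfies
\[
b_k\le\frac{k-1}{k+1}\,b_{k-1}+C\Big(\frac{\tau^2}k+\frac p{k^2}+\frac1{N^2}\Big).
\]
Multiplying by $k(k+1)$ and summing gives $b_N\le C(\tau^2+p/N)$. Since $\|\theta_N^*-\theta_1\|\le C\tau$, the upper bound follows.

\subsection{An Indexing Lemma}

Identify $\R^{p'}$ with the last $p'$ coordinates of $\R^p$. Consider arrays $\beta=(\beta_1,\dots,\beta_m)$ of unit vectors $\beta_i\in\{\pm1/\sqrt{p'}\}^{p'}$. Let $\mathcal B$ contain at least half of all such arrays.

\begin{lemma}\label{l:index}
For each $(\beta,J)\in\mathcal B\times[m]$, consider a stream of independent observations satisfying Assumption~\ref{a:eig}. Suppose that the law of an initial segment, of fixed length, depends only on $\beta$, and that the law of the remainder depends only on $J$. Suppose also that there are a number $\gamma$ and points $\theta_J^\circ$, none depending on $\beta$, such that
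\[
\nabla\bar F_N(\theta_J^\circ)=\gamma\beta_J,\qquad \mathbb B(\theta_J^\circ,|\gamma|/\nu)\subset\Theta .
\]
If $mp'\ge32(\nu/\mu)^2(B+1)$, then every $B$-bit learner has risk at least $\gamma^2/(64\nu^2)$ on one of these streams.
\end{lemma}

\begin{proof}
Replacing $\beta$ by $-\beta$ if necessary, assume that $\gamma>0$. Draw $\beta$ and $J$ independently and uniformly. It suffices to bound the average risk for each value of the learner's seed, so fix the seed. Let $W$ be the state after the initial segment.

The mutual information between $\beta$ and $W$ is at most $B\log2$. The law of $\beta$ has Kullback--Leibler divergence at most $\log2$ from the uniform law on all arrays. Hence the expected divergence of the conditional law of $\beta$ given $W$ from that uniform law is at most $(B+1)\log2$. Divergence from a product measure dominates the sum of the marginal divergences, and a sign with mean $t$ has divergence at least $t^2/2$ from a fair sign. Thus
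\begin{equation}\label{e:info}
\E\big\|\E(\beta_J\mid W,J)\big\|^2\le\frac{2(B+1)}{mp'}\le\Big(\frac\mu{4\nu}\Big)^2 .
\end{equation}

Strong convexity gives $\|\theta_J^\circ-\theta_N^*\|\le\gamma/\mu$. Convexity, optimality and smoothness give
\[
\bar F_N(\theta_J^\circ)+\gamma\ip{\beta_J}{\theta_N^*-\theta_J^\circ}\le\bar F_N(\theta_N^*)
\le\bar F_N(\theta_J^\circ-\gamma\beta_J/\nu)\le\bar F_N(\theta_J^\circ)-\frac{\gamma^2}{2\nu}.
\]
So $\ip{\beta_J}{\theta_J^\circ-\theta_N^*}\ge\gamma/(2\nu)$.

Put $\mathcal E=\|\hat\theta-\theta_N^*\|_2$. Given $(W,J)$, the estimate $\hat\theta$ is independent of $\beta$. By \eqref{e:info} and the Cauchy--Schwarz inequality,
\[
\frac\gamma{2\nu}\le\E\ip{\beta_J}{\theta_J^\circ-\hat\theta}+\mathcal E
\le\frac\mu{4\nu}\Big(\frac\gamma\mu+\mathcal E\Big)+\mathcal E\le\frac\gamma{4\nu}+2\mathcal E .
\]
Therefore $\mathcal E\ge\gamma/(8\nu)$.
\end{proof}

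\subsection{Lower Bound}

First let all observations have standard normal covariates and one common parameter in $\{\pm N^{-1/2}\}^p$. This parameter is $\theta_N^*$. The divergence between Bernoulli laws with log-odds $t,t'$ is at most $(t-t')^2/8$. Streams whose parameters differ in one coordinate thus have divergence at most $1/2$. Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} gives a risk of at least $cp/N$.

For the second term, take $m=p'=\lfloor p/2\rfloor$. Write vectors as $(z,w)$ with $w\in\R^{p'}$. Let $\Xi$ be the $p'\times(p-p')$ matrix with columns $\beta_1,\dots,\beta_m$, completed by a zero column if necessary. An $m\times m$ matrix of independent fair signs has norm at most $C_0\sqrt m$ with probability at least $1/2$, for an absolute constant $C_0$ \citep[Theorem 4.4.5]{vershynin2018}. Let $\mathcal B$ consist of the arrays with $\|\Xi\|\le C_0$.

Let $(z,w)$ be standard normal. The stream has two tasks.
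\begin{itemize}
\item The first $\lfloor N/2\rfloor$ observations have covariates $(z,w+\alpha\Xi z)$ and parameter $0$.
\item The others have covariates $(z,w)$ and parameter $\tau\mathbf e_J$, where $\mathbf e_J$ is the $J$th coordinate vector.
\end{itemize}
The first covariate vector is the image of a standard normal vector under a linear map within distance $C_0\alpha$ of the identity. Since $\sigma'$ is bounded and Lipschitz, the two Hessians differ by at most $C\alpha$ on $\Theta$. Taking $\alpha=c\zeta$ with $c$ small puts the stream in $\mathcal P_N(\zeta,\tau)$.

Let $\pi=\lfloor N/2\rfloor/N\in[1/3,1/2]$, and let $f(t)=\E\{\sigma(tZ)Z\}=t\,\E\sigma'(tZ)$. Direct calculation gives
\[
\nabla\bar F_N(t\mathbf e_J)=\{f(t)-(1-\pi)f(\tau)\}\mathbf e_J+\pi\alpha f(t)\beta_J .
\]
The function $f$ is continuous and $f(0)=0$. So some $t^\circ\in[0,\tau]$ satisfies $f(t^\circ)=(1-\pi)f(\tau)$. Take $\theta_J^\circ=t^\circ\mathbf e_J$ and $\gamma=\pi(1-\pi)\alpha f(\tau)$. Then $c\zeta\tau\le\gamma\le1\le\nu$, so the ball in Lemma~\ref{l:index} lies in $\Theta$. The condition on $mp'$ holds when $1\le B\le cp^2$. The lemma gives a risk of at least $c\zeta^2\tau^2$, which completes the proof. \qed

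\section{Proof of Theorem~\ref{t:link}}

The second derivative of $\chi(t)-y\Gamma(t)$ is continuous and positive for $y\in\{0,1\}$, and all derivatives grow at most exponentially. For $\theta\in\Theta$, the variable $X^\top\theta$ is normal with mean and standard deviation at most $R$ in absolute value. The truncation argument used above and the Cauchy--Schwarz inequality therefore give Assumption~\ref{a:eig}, with constants depending only on $h$ and $R$.

If $\Gamma$ is affine, the Hessian does not involve $y$, so $\zeta=0$. In this case $\chi'$ and $\chi''$ are bounded, so Assumption~\ref{a:noise} holds with $s=Cp$. Lemma~\ref{l:bits} proves part (i). We turn to part (ii).

\paragraph{Step 1: choice of constants.}
The function $h$ is bounded and not constant, so it is not a polynomial. Choose $b_0$ with $h^{(d+1)}(b_0)\ne0$. Then choose $r>0$ so small that $h_1(u)=\E h'(u+rZ)$ satisfies $h_1^{(d)}(b_0)\ne0$. Similarly, choose $b_1$ and $t_1>0$ with $\E\Gamma^{(d+1)}(b_1+t_1\sqrt d\,Z)\ne0$.

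Let $\varsigma_1,\dots,\varsigma_d$ be fair signs and $Z_1,\dots,Z_d$ standard normal variables, all independent. Define
\[
\Psi(a,b,t)=\E\Big[\varsigma_1\cdots\varsigma_d\;h_1\Big(b_0+a\sum_j\varsigma_jZ_j\Big)\,\Gamma'\Big(b+t\sum_jZ_j\Big)\Big].
\]
The growth conditions justify differentiation under the expectation. The average of $\varsigma_1\cdots\varsigma_d(\sum_j\varsigma_jZ_j)^d$ over the signs is $d!\,Z_1\cdots Z_d$. Gaussian integration by parts therefore gives
\[
\partial_a^d\Psi(0,b_1,t_1)=d!\;h_1^{(d)}(b_0)\;t_1^d\;\E\Gamma^{(d+1)}(b_1+t_1\sqrt d\,Z)\ne0 .
\]
We can thus fix $a$ with $\Psi(a,b_1,t_1)\ne0$. Set
\[
R=2+\max\big\{(b_0^2+da^2+r^2)^{1/2},\ (b_1^2+dt_1^2)^{1/2}\big\}.
\]
All these constants, and hence $\mu$ and $\nu$, depend only on $h$ and $d$.

\paragraph{Step 2: the streams.}
Write $X=(1,z,w)$ with $w\in\R^{p'}$ and $p'=\lfloor p/2\rfloor$. Let $q$ be the least positive integer such that $m=q^d$ satisfies $mp'\ge32(\nu/\mu)^2(B+1)$. Since $B\ge p$, we have $m\le CB/p$. If $p\le B\le cp^{d+1}$ with $c$ small, then $p$ is large and $dq\le p-1-p'$. We may therefore label $dq$ coordinates of $z$ by pairs $(j,i)\in[d]\times[q]$, with coordinate vectors $\mathbf e_{j,i}$. Identify $[m]$ with $[q]^d$, and let $\mathcal B$ be the set of all arrays.

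The initial segment contains one task for each $\mathbf i=(i_1,\dots,i_d)\in[q]^d$ and each $\varsigma\in\{\pm1\}^d$. Its parameter is
\[
\Big(b_0,\ \ a\sum_j\varsigma_j\mathbf e_{j,i_j},\ \ r\,\varsigma_1\cdots\varsigma_d\,\beta_{\mathbf i}\Big).
\]
Each task supplies $\lfloor\pi_0N/(2^dm)\rfloor$ observations, where $\pi_0$ is a small constant chosen below. For $N\ge CB/p$, this segment is a fraction $\pi\in[\pi_0/2,\pi_0]$ of the stream. For $J=(J_1,\dots,J_d)$, put
\[
\vartheta_J(b,t)=\Big(b,\ t\sum_j\mathbf e_{j,J_j},\ 0\Big).
\]
All remaining observations have parameter $\vartheta_J(b_1,t_1)$.

\paragraph{Step 3: the reference point.}
Let $\bar h(X)$ be the average of the regression functions in the initial segment. This segment has average expected loss $\E\{\chi(X^\top\theta)-\bar h(X)\Gamma(X^\top\theta)\}$. At $\theta=\vartheta_J(b,t)$, the predictor is $T=b+t\sum_jz_{j,J_j}$, which does not involve $w$.

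Put $h_0(u)=\E h(u+rZ)$. Since each $\beta_{\mathbf i}$ is a unit vector,
\[
\E\{\bar h(X)\mid z\}=\frac1{2^dm}\sum_{\mathbf i,\varsigma}h_0\Big(b_0+a\sum_j\varsigma_jz_{j,i_j}\Big).
\]
This function does not depend on $\beta$, and it is even in each coordinate of $z$. It is also invariant under permutations of the $d$ blocks and of the labels within each block. Hence $\bar F_N(\vartheta_J(b,t))$ depends on neither $\beta$ nor $J$. Let $(b^\circ,t^\circ)$ minimize it subject to $\vartheta_J(b,t)\in\Theta$, and put $\theta_J^\circ=\vartheta_J(b^\circ,t^\circ)$.

The last task has zero expected gradient at its own parameter. Thus $\|\nabla\bar F_N(\vartheta_J(b_1,t_1))\|\le\pi\nu$. By strong convexity and smoothness,
\[
\|\theta_J^\circ-\vartheta_J(b_1,t_1)\|\le\pi\nu/\mu,\qquad \|\nabla\bar F_N(\theta_J^\circ)\|\le\pi\nu(1+\nu/\mu).
\]
Choose $\pi_0$ so small that the first bound is at most $1$, the second is at most $\nu$, and
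\[
|\Psi(a,b^\circ,t^\circ)|\ge|\Psi(a,b_1,t_1)|/2 .
\]
The last requirement can be met because $\Psi$ is continuous. Then $\mathbb B(\theta_J^\circ,1)\subset\Theta$.

\paragraph{Step 4: the gradient at the reference point.}
The derivative of $\bar F_N$ in the intercept vanishes at $\theta_J^\circ$, by optimality of $b^\circ$. The derivatives in the $d$ coordinates $(j,J_j)$ are equal by symmetry. They sum to zero by optimality of $t^\circ$, so they vanish. The derivatives in the other coordinates of $z$ vanish by evenness.

In the coordinates $w$, only the term containing $\bar h$ contributes. For a unit vector $\beta'$, integration by parts gives $\E\{h(u+r\beta'^\top w)w\}=r\,h_1(u)\beta'$. The $w$-part of the gradient is therefore
\[
-\frac{\pi r}m\sum_{\mathbf i}\beta_{\mathbf i}\;
\E\Big[\varsigma_1\cdots\varsigma_d\;h_1\Big(b_0+a\sum_j\varsigma_jz_{j,i_j}\Big)\Gamma'(T)\Big],
\]
where the expectation includes the signs and $T$ is evaluated at $(b^\circ,t^\circ)$. Suppose that $i_j\ne J_j$ for some $j$. Changing the signs of both $\varsigma_j$ and $z_{j,i_j}$ preserves their joint law and reverses the sign of the integrand. So only the term $\mathbf i=J$ remains, and
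\[
\nabla\bar F_N(\theta_J^\circ)=\gamma\beta_J,\qquad \gamma=-\frac{\pi r}m\,\Psi(a,b^\circ,t^\circ).
\]
By Step 3, $cp/B\le|\gamma|\le\nu$. Lemma~\ref{l:index} now gives a risk of at least $cp^2/B^2$. \qed

\section{Proof of Theorem~\ref{t:clt}}

We have $p/s\to0$ and $s^2/K\to0$. In particular, Assumption~\ref{a:noise} holds for large $K$. A tilde marks the deterministic run on the functions $F_k$. The bounds \eqref{e:by} apply to both runs, and $\phi_k^*=\theta_k^*$ because the optima are interior. For $k>k_0$, put
\[
d_k=\|\phi_{k-1}-\theta_{k-1}^*\|+\|\tilde\phi_{k-1}-\theta_{k-1}^*\|+1/k .
\]
Then $\E d_k^2\le Cs/k$ and $\|\tilde u_k\|\le C$.

\paragraph{Step 1: comparison of increments.}
For a map $f$, write $D_kf(\phi,u)=k\{f(\phi+u/k)-f(\phi)\}$. Let $w$ be a unit vector. Assumption~\ref{a:clt} gives, for fixed $\phi,\phi'$,
\begin{equation}\label{e:lip}
\|w^\top\{g_k(\phi)-g_k(\phi')\}\|_2\le C\|\phi-\phi'\|.
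\end{equation}
We claim that
\begin{equation}\label{e:second}
\E_{k-1}\big|w^\top\{D_kg_k(\phi_{k-1},\tilde u_k)-D_kg_k(\tilde\phi_{k-1},\tilde u_k)\}\big|^2\le Cd_k^2 .
\end{equation}
If $d_k$ is below a sufficiently small constant, the two segments involved lie in $\mathbb B(\theta_{k-1}^*,\delta_0)\subset\Theta$. The expression inside the absolute value is then
\[
\int_0^1w^\top\big\{\nabla^2L_k(\phi_{k-1}+t\tilde u_k/k)-\nabla^2L_k(\tilde\phi_{k-1}+t\tilde u_k/k)\big\}\tilde u_k\,dt ,
\]
and the last condition of Assumption~\ref{a:clt} gives \eqref{e:second}. Otherwise $d_k\ge c$, and \eqref{e:lip} bounds each of the two terms by a constant. This proves the claim. Jensen's inequality and a supremum over $w$ also give
\[
\|D_kG_k(\phi_{k-1},\tilde u_k)-D_kG_k(\tilde\phi_{k-1},\tilde u_k)\|\le Cd_k .
\]

\paragraph{Step 2: the two runs take nearly the same steps.}
Let $\Delta_k=S_k-\tilde S_k$. For $k>k_0$ we have $u_k-\tilde u_k=-\eta\Delta_{k-1}$, and
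\[
\Delta_k=\Delta_{k-1}+A_k'+Q_k'+\xi_k,\qquad
A_k'=k\{G_k(\phi_{k-1}+u_k/k)-G_k(\phi_{k-1}+\tilde u_k/k)\}.
\]
Here $Q_k'$ is determined before batch $k$, and $\|Q_k'\|\le Cd_k$ by Step 1. By \eqref{e:mono}, the pair $(\Delta_{k-1},A_k')$ satisfies the hypotheses of \eqref{e:contr}. The actual noise level is $Cp$ and $\|u_k\|_2\le C$, so $\E\|\xi_k\|^2\le Cp$. Therefore
\[
\E\|\Delta_k\|^2\le(1-\mu_0\eta)\E\|\Delta_{k-1}\|^2+\frac{Cs}{k\eta}+Cp,\qquad \E\|\Delta_{k_0}\|^2\le Cps .
\]
Summing over $k$ and multiplying by $\eta/K$ gives
\begin{equation}\label{e:close}
\frac1K\sum_{k\le K}\E\|u_k-\tilde u_k\|^2\le C\Big(\frac pK+\frac{s\log K}K+\frac ps\Big)\to0 .
\end{equation}

\paragraph{Step 3: the normal limit.}
Define the independent, centred vectors
\[
\tilde\xi_k=k\,\varepsilon_k(\tilde\theta_k)-(k-1)\,\varepsilon_k(\tilde\theta_{k-1}).
\]
Their average variance is $V_K$, and $\tilde\xi_k=\xi_k$ for $k\le k_0$. Now take $w=\Sigma_K^{-1}v$, which has norm at most $1/\mu$. By \eqref{e:lip} and \eqref{e:second},
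\[
\E|w^\top(\xi_k-\tilde\xi_k)|^2\le C\big(\E d_k^2+\E\|u_k-\tilde u_k\|^2\big)\qquad(k>k_0).
\]
The variables on the left are martingale differences. So \eqref{e:close} implies that $K^{-1/2}\sum_kw^\top(\xi_k-\tilde\xi_k)\to0$ in mean square.

Since $\zeta=0$, \eqref{e:id} reads $K\bar G_K(\phi_K)=S_K-\sum_k\xi_k$. By \eqref{e:by}, $\|S_K\|_2\le Cs$ and $\E\|\phi_K-\theta_K^*\|^2\le Cs/K$. With probability tending to one, therefore, $\phi_K=\hat\theta_K\in\Theta$. The Hessian of $\bar F_K$ is Lipschitz on $\Theta$ by Assumption~\ref{a:clt}, so
\[
\bar G_K(\phi_K)=\Sigma_K(\hat\theta_K-\theta_K^*)+\mathrm{rem},\qquad \|\mathrm{rem}\|=O_p(s/K).
\]
As $s=o(\sqrt K)$, we conclude that
\[
\sqrt K\,v^\top(\hat\theta_K-\theta_K^*)=-\frac1{\sqrt K}\sum_{k\le K}w^\top\tilde\xi_k+o_p(1).
\]
Finally, $k\|\tilde\theta_k-\tilde\theta_{k-1}\|\le C$, so Assumption~\ref{a:clt} gives $\E|w^\top\tilde\xi_k|^3\le C$. Lyapunov's central limit theorem proves the first assertion.

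\paragraph{Step 4: vanishing drift.}
For the deterministic run, \eqref{e:a} holds without its noise term $3c_0/\mu_0$. Also $\|\tilde Q_k\|^2\le C(\tau^2+s/k)$ for $k>k_0$. Summation gives
\[
\frac1K\sum_{k\le K}\|\tilde u_k\|^2\le C\Big(\tau^2+\frac{s\log K}K\Big).
\]
Since $\bar G_j(\theta_{j-1}^*)=G_j(\theta_{j-1}^*)/j$, \eqref{e:mono} yields $\|\theta_j^*-\theta_{j-1}^*\|\le\tau/(\mu_0j)$. Hence
\[
\|\tilde\theta_k-\theta_K^*\|\le C\big\{\sqrt{s/k}+\tau\log(K/k)\big\}\qquad(k_0\le k\le K).
\]
Suppose that $\tau\to0$. These bounds, together with \eqref{e:lip} and $k_0/K\to0$, imply
\[
\frac1K\sum_{k\le K}\E\big|w^\top\{\tilde\xi_k-\varepsilon_k(\theta_K^*)\}\big|^2\to0 .
\]
The two variances in the theorem therefore differ by $o(1)$. \qed

\end{document}
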